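# On the Loss of Regularization in Second-Order Functional Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting convexifies a variational problem by replacing the unknown map with a field of probability measures on a search window $[-n,n]^s$. We study how much of a second-order regularizer survives this step. Consider bounded, uniformly continuous data terms whose near-minimizers recur throughout the range, as in the registration of textures. For these, the lifted minimum tends to the unregularized minimum as $n\to\infty$ at fixed weight. This holds for the Laplacian and Hessian liftings of Vogt, Haase, Bednarski and Lellmann, and for every other local lifting of a continuous integrand bounded by a power of the Hessian. For curvature regularization with periodic boundary conditions we obtain sharp orders. For data terms that are 1-Lipschitz in the label, the Laplacian lifting can be rounded with additive error one at the price of a factor $\Theta(n^3)$ in the regularization weight. No local lifting has a better order if $s\ge2$. For $s=1$ the optimal order is $n^2$.

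## 1 Motivation and Introduction

Functional lifting makes a nonconvex variational problem convex by letting the unknown take probability measures as values. For scalar problems with a convex first-order regularizer nothing is lost, since thresholding a lifted minimizer gives a global minimizer of the original problem [15]. Applications such as image registration call for functionals of second order,
$$F_\alpha(u):=\int_\Omega \rho(x,u(x))+\alpha\,\eta(\nabla^2u(x))\,dx,\tag{1}$$
where $\Omega$ has dimension $d$, the map $u$ takes values in $\mathbb R^s$, and the data term $\rho$ is nonconvex. The standard example is the *curvature regularizer* $\eta(\nabla^2u)=|\Delta u|^2$.

Vogt, Haase, Bednarski and Lellmann [17] lift (1) by means of second-order continuity equations. They obtain convex functionals
$$\mathcal F_\alpha(\mu):=\int_{\Omega\times\Gamma}\rho\,d\mu+\alpha\,\mathcal R(\mu),\qquad \mu:\Omega\to\mathcal P(\Gamma),\tag{2}$$
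over a compact range $\Gamma$, which agree with (1) on graphs. They ask whether minimizers of (2) can be projected to minimizers of (1), and they doubt that exact thresholding is possible.

In this work we ask how much of the regularizer the lifted problem retains, and whether another choice of $\mathcal R$ could retain more. The answer depends on the size of the search window $\Gamma=[-n,n]^s$. The auxiliary variable in the second-order continuity equation acts as a pressure. Under a large background pressure, neighboring labels can accelerate each other at no cost. A uniform pressure exerts no force, and it can be built up over a distance of order $n$. Hence a force of order $1/n$ suffices to hide accelerations of order one. We show that no local lifting can exclude this mechanism.

### 1.1 Related Work

**Functional Lifting.** Laplacian regularizers were first lifted in [13, 18]. The framework of [17] gives them a primal formulation and adds a Hessian model. For first-order problems, Lavenant [10] showed that lifted fields need not be superpositions of maps with the same energy. Korda and Ríos-Zertuche [8] used a double cover to separate the two minima when $d,s\ge2$. Positive gaps have recently been found for semilinear Neumann problems [9] and for the Mumford–Shah functional [4]. We are not aware of published quantitative bounds for second-order liftings.

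Closest to our viewpoint is [11]. There the first-order lifting is characterized as the largest one that is convex, lower semicontinuous and subadditive in the domain, and the second-order analogue is posed as a question. We do not compute that envelope, but our negative results apply to every lifting with these three properties. The idea of representing a smooth field by random maps on small patches is also taken from [11].

**Rounding.** A priori guarantees for relaxed labeling problems go back to Kleinberg and Tardos [7]. Lellmann, Lenzen and Schnörr [12] transferred them to continuous partitioning problems. We use the hierarchical scheme of [7], implemented with exponential clocks as in [3].

**Fluid Models.** Acceleration costs for curves of measures are studied in [2, 5], where position and velocity are lifted together. If only the position is kept, the variance of the velocity appears as a positive semidefinite Reynolds stress, as for subsolutions of the Euler equations [6]. This is the source of our pressure. We also use the barycenter-preserving splitting known as dual quantization [14].

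### 1.2 Contribution

We introduce a class of *local liftings*, which contains the models of [17], and prove three results.

- **Collapse (Theorem 4).** Suppose that $\rho$ has recurring near-minimizers and $0\le\eta\le C|\cdot|^p$. Then every local lifting loses the regularizer entirely as $n\to\infty$. For periodic curvature regularization, the weight must grow like $n^2$ to prevent this, and this order is sharp.
- **Worst-case loss (Theorem 9).** For periodic curvature regularization and Lipschitz data terms, we give rounding procedures that reduce the weight by a factor depending only on $n$, $d$ and $s$. For the Laplacian model the factor has exact order $n^3$. The best order among local liftings is $n^3$ for $s\ge2$ and $n^2$ for $s=1$.
- **Exact rates (Theorem 10).** For periodic phase unwrapping at a fixed weight $\alpha\ge1$, the true minimum is of order one. For large $n$, the Hessian model returns zero and the Laplacian model returns order $n^{-2}$. The best order attainable by a local lifting is $n^{-2/3}$.

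## 2 A Barrier for Local Measure-Valued Liftings

### 2.1 Preliminaries and Notation

Throughout, $\Gamma=[-n,n]^s$ with $n\ge1$, and $U:=\Omega\times\Gamma$. The domain is either $\Omega=(0,1)^d$ (*free case*) or $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ (*periodic case*). The free case is the setting of [17]. Periodicity removes the nonconstant harmonic maps from the kernel of the curvature regularizer, as do the Neumann conditions in the experiments of [17]. The infimum of $F_\alpha$ is taken over $H^2(\Omega,\mathbb R^s)$, without restriction to $\Gamma$.

We identify a weakly measurable field $x\mapsto\mu_x\in\mathcal P(\Gamma)$ with the measure $\mu_x(dz)\,dx$ on $U$. The continuity equations of [17] are
$$\nabla_x\mu+\operatorname{div}_zJ=0,\tag{3}$$
$$\nabla_x^2\mu+\operatorname{div}_zE=\operatorname{div}_z^2H,\tag{4}$$
$$\Delta_x\mu+\operatorname{div}_zE=\operatorname{div}_z^2H.\tag{5}$$
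Here $J,E,H$ are finite measures on $U$. Test functions are smooth and compactly supported in $x$, with no condition on $\partial\Gamma$. In (5), $E$ is $\mathbb R^s$-valued and $H$ is an $s\times s$ matrix. In (4), $H$ is a $ds\times ds$ matrix, and the equation reads
$$\partial_{x_i}\partial_{x_j}\mu+\sum_a\partial_{z_a}E_{ija}=\sum_{a,b}\partial_{z_a}\partial_{z_b}H_{ia,jb}.$$

By the integral representation in [17], the *Laplacian model* for $\int|\Delta u|^2$ is
$$\mathcal R_\Delta(\mu):=\inf\Big\{\int_U|e|^2d\mu:\ E=e\mu\text{ and }H\succeq0\text{ solve (5)}\Big\}.\tag{6}$$
The *Hessian model* $\mathcal R_{\nabla^2}$ for $\int|\nabla^2u|^2$ is defined likewise from (4), with no sign condition on $H$. We also consider a *tightened model* $\mathcal R_+\ge\mathcal R_\Delta$, in which the solutions in (6) must also satisfy
$$H\succeq v^\top v\,\mu\quad\text{for some }v\in L^2_\mu(U,\mathbb R^{d\times s})\text{ such that }J=v\mu\text{ solves (3)}.\tag{7}$$
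This constraint is convex in $(\mu,J,H)$.

### 2.2 Local Liftings and Their Collapse

Let $\eta\ge0$ be continuous. We need only one property of a lifting: a field that is a mixture of graphs on each patch of a cover should cost no more than these graphs do.

**Definition 1.** A *local representation* of $\mu$ consists of a finite open cover $(A_i)$ of $\Omega$ and random maps $u_i\in C^2(A_i,\Gamma)$, with uniformly bounded $C^2$ norms, such that $u_i(x)$ has law $\mu_x$ for a.e. $x\in A_i$. A functional $\mathcal R$ with values in $[0,\infty]$ is a *local lifting* of $\int\eta(\nabla^2u)$ if every local representation satisfies
$$\mathcal R(\mu)\le\sum_i\mathbb E\int_{A_i}\eta(\nabla^2u_i)\,dx.\tag{8}$$

**Proposition 2.** *The functionals $\mathcal R_\Delta$, $\mathcal R_+$ and $\mathcal R_{\nabla^2}$ are local liftings of their regularizers. So is $\mathcal G(\cdot,\Omega)$ for any $\mathcal G(\mu,A)\ge0$, defined for open $A\subset\Omega$, which*

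- *depends only on $\mu|_A$ and is convex and weak-∗ lower semicontinuous in $\mu$,*
- *is subadditive in $A$,*
- *satisfies $\mathcal G(\delta_u,A)\le\int_A\eta(\nabla^2u)$ for $u\in C^2(A,\Gamma)$.*

*Proof.* The second claim follows from subadditivity and Jensen's inequality.

For the first, let $(\theta_i)$ be a smooth partition of unity subordinate to $(A_i)$. Draw $x$ uniformly, draw $i$ with probability $\theta_i(x)$, and put $z=u_i(x)$. Let $v$, $e$ and $h$ be the conditional expectations of $\nabla u_i$, $\Delta u_i$ and $\nabla u_i^\top\nabla u_i$ given $(x,z)$.

By the chain rule, each graph solves (3) and (5) on $A_i$. Test these equations with $\theta_i\phi$, take expectations and sum over $i$. Only the terms paired with $\mu$ contain $x$-derivatives of $\theta_i\phi$, and $\sum_i\theta_i\phi=\phi$. Hence $J=v\mu$, $E=e\mu$ and $H=h\mu$ solve (3) and (5). Jensen's inequality gives $h\succeq v^\top v$ and (8). For the Hessian model use $\nabla^2u_i$ and $\nabla u_i\otimes\nabla u_i$ instead. ∎

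Next we describe the data terms on which these liftings fail.

**Definition 3.** A bounded, uniformly continuous $\rho:\Omega\times\mathbb R^s\to[0,\infty)$ is *recurrent* if for every $\varepsilon>0$ there is $r>0$ with the following property. For each $x$, every ball of radius $r$ in $\mathbb R^s$ contains a point $z$ with $\rho(x,z)\le\inf\rho(x,\cdot)+\varepsilon$.

Uniformly continuous data terms that are periodic in $z$ are recurrent. So is the registration term $|I_1(x+z)-I_2(x)|$ for bounded, uniformly continuous images, provided that $I_1$ attains every value of $I_2$ in every ball of some fixed radius. We write
$$m_0:=\int_\Omega\inf_z\rho(x,z)\,dx,\qquad m_\infty:=\inf_z\int_\Omega\rho(x,z)\,dx$$
for the unregularized infimum and the infimum over constant maps. Every lifted infimum is at least $m_0$. Our main result says that local liftings asymptotically give nothing more.

**Theorem 4.** *Let $\rho$ be recurrent and $0\le\eta\le C_\eta|\cdot|^p$ for some $p\ge1$. For every $\varepsilon>0$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$. There is a field $\mu$ with $\int\rho\,d\mu\le m_0+\varepsilon$ on which every local lifting of $\int\eta(\nabla^2u)$ satisfies*

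(a) *$\mathcal R(\mu)=0$ in the free case,*

(b) *$\mathcal R(\mu)\le Cn^{-p}$ in the periodic case.*

In the free case, no choice of weight prevents the collapse. The estimates behind (b) are pointwise in $x$, so they hold per unit volume on a torus of any side length at least one. The window thus has to be large compared with the texture, but not compared with the image. For curvature regularization, the exponent in (b) is sharp.

**Corollary 5.** *Consider the periodic case with the curvature regularizer and a recurrent $\rho$. Let $n\to\infty$ and $\alpha=\alpha(n)$.*

(a) *If $\alpha\to\infty$, then $\inf F_\alpha\to m_\infty$.*

(b) *If $\alpha/n^2\to0$, then $\inf\mathcal F_\alpha\to m_0$ for every choice of local liftings.*

(c) *If $\alpha/n^2\to\infty$, then $\inf\mathcal F_\alpha\to m_\infty$ for the Laplacian model.*

In the whole regime $1\ll\alpha\ll n^2$, the relaxation gap therefore tends to its largest possible value $m_\infty-m_0$.

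### 2.3 Proof of Theorem 4 and Corollary 5

We first show that smooth solutions of (3) and (4) with a nonnegative Reynolds stress bound all local liftings at once.

**Lemma 6.** *Let $\mu$ have a smooth positive density on $\overline\Omega\times\Gamma$. Let $J,E,H$ be smooth fields on this set that vanish near $\overline\Omega\times\partial\Gamma$, with $E_{ija}=E_{jia}$ and $H$ symmetric. Suppose that they solve (3) and (4), and that $H\succeq J\otimes J/\mu$. Then every local lifting satisfies*
$$\mathcal R(\mu)\le\int_U\eta(E/\mu)\,d\mu .$$

*Proof.* Put $S:=H-J\otimes J/\mu$. Choose $\chi\in C_c^\infty(\operatorname{int}\Gamma)$ equal to one wherever $J$, $E$ or $H$ is nonzero. For $\gamma>0$, add $\gamma\chi^2\mathrm{Id}$ to $H$ and $\gamma\delta_{ij}\partial_{z_a}\chi^2$ to $E_{ija}$. This preserves (4). For the modified fields,
$$H=J\otimes J/\mu+\mu\Sigma^2,\qquad \Sigma:=\mu^{-1/2}\chi\,(S+\gamma\,\mathrm{Id})^{1/2},$$
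and $\Sigma$ is smooth.

Fix $x_0\in\Omega$, evaluate all fields at $x_0$, and write $y=x-x_0$. Let $\xi$ be uniform on $\{\pm1\}^{ds}$. Set $V:=J/\mu+\Sigma\xi$, $e:=E/\mu$ and
$$\Phi_y(z)_a:=z_a+\sum_iV_{ia}(z)y_i+\tfrac12\sum_{i,j}e_{ija}(z)y_iy_j .$$
For small $y$ this is a diffeomorphism of $\Gamma$. Let $Z\sim\mu_{x_0}$ be independent of $\xi$, and let $\tilde\mu_y$ be the smooth positive density of $\Phi_y(Z)$.

We have $\mu\,\mathbb EV=J$ and $\mu\,\mathbb E(V\otimes V)=H$. Differentiate $\mathbb E\phi(\Phi_y(Z))$ twice at $y=0$ and compare with (3) and (4). This shows that $\tilde\mu_y$ and $\mu_{x_0+y}$ agree to second order, so
$$\|\tilde\mu_y-\mu_{x_0+y}\|_\infty=O(|y|^3).$$

It remains to correct the marginals. For a smooth positive probability density $\nu$ on $\Gamma$, let $K_\nu:\Gamma\to[0,1]^s$ be its Knothe map. Its $a$-th component is the distribution function of $z_a$ conditional on $z_1,\dots,z_{a-1}$. This is a diffeomorphism that pushes $\nu$ to Lebesgue measure. Its components are quotients of integrals of $\nu$. Hence it depends smoothly on parameters, and $\|K_\nu-K_{\nu'}\|_\infty\le C\|\nu-\nu'\|_\infty$ for densities bounded away from zero. Define
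$$u(x):=K_{\mu_x}^{-1}\big(K_{\tilde\mu_y}(\Phi_y(Z))\big).$$
Then $u(x)$ has law $\mu_x$, and $u(x)-\Phi_y(Z)=O(|y|^3)$. By compactness, the derivatives of $u$ up to third order are bounded uniformly in $x_0$, $Z$ and $\xi$. It follows that $\nabla^2u(x)=e(x_0,Z)+O(|y|)$ uniformly.

Divide $\Omega$ into $k^d$ congruent cubes and enlarge them by the factor $1+\gamma$ to obtain an open cover. Use the above map on each patch, with $x_0$ the center of the cube. As $k\to\infty$, (8) gives $\mathcal R(\mu)\le(1+\gamma)^d\int\eta(e)\,d\mu$. Now let $\gamma\to0$. ∎

*Proof (of Theorem 4).* Let $\varepsilon<1$. Constants may depend on $\varepsilon$, $\rho$, $d$ and $s$, but not on $n$.

*Step 1: placing the mass.* Choose a finite smooth partition of unity $(\theta_m)$ on $\overline\Omega$, points $x_m\in\Omega$ and $\delta\in(0,1)$ such that
$$|\rho(x,z)-\rho(x_m,z')|\le\varepsilon\quad\text{for }x\in\operatorname{supp}\theta_m,\ |z-z'|\le\delta .$$
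Let $r$ be as in Definition 3. For $k\in\mathbb Z^s$ and each $m$, pick an $\varepsilon$-minimizer of $\rho(x_m,\cdot)$ in each of the balls $B_r(k+2r\sigma)$, $\sigma\in\{\pm1\}^s$. Every open orthant around $k$ contains one of these points, so no hyperplane separates them from $k$. They therefore carry a probability measure $\pi_{k,m}$ with barycenter $k$. By Taylor's formula,
$$\pi_{k,m}-\delta_k=\operatorname{div}_z^2B_{k,m},\qquad B_{k,m}:=\int\!\!\int_0^1(1-t)\,(z-k)^{\otimes2}\,\delta_{k+t(z-k)}\,dt\,\pi_{k,m}(dz).$$
The measures $B_{k,m}$ are uniformly bounded and supported in $k+[-3r,3r]^s$.

Let $\varphi$ be a mollifier of radius $\delta$ and $K:=\mathbb Z^s\cap\frac14\Gamma$. Put
$$\mu^0:=\frac{\varepsilon}{|\Gamma|}+\frac{1-\varepsilon}{|K|}\sum_{k\in K}\sum_m\theta_m(x)\,\varphi*\pi_{k,m},\qquad A:=\frac{1-\varepsilon}{|K|}\sum_{k\in K}\sum_m\theta_m(x)\,\varphi*B_{k,m}.$$
Then $\mu^0-\operatorname{div}_z^2A$ does not depend on $x$. Hence $J^0:=-\nabla_x\operatorname{div}_zA$ solves (3), and $H^0:=\nabla_x^2A$ solves (4) with $E=0$.

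For large $n$, the field $A$ vanishes outside $\frac12\Gamma$. The supports of its summands have bounded overlap, and $|K|\ge c|\Gamma|$. So the second derivatives of $A$ are bounded by $C/|\Gamma|$. Since $\mu^0\ge\varepsilon/|\Gamma|$, there is $P>0$ independent of $n$ with
$$|H^0|+|J^0|^2/\mu^0\le P/|\Gamma|.\tag{9}$$

*Step 2: adding pressure.* Fix $\psi_0\in C_c^\infty((-1,1)^s)$ equal to one near $[-\frac12,\frac12]^s$. Set
$$\Pi(z):=P\,\psi_0(z/n)^2/|\Gamma|,\qquad H:=H^0+\Pi\,\mathrm{Id}.$$

In the periodic case take $\mu:=\mu^0$, $J:=J^0$ and $E_{ija}:=\delta_{ij}\partial_{z_a}\Pi$. Equations (3) and (4) hold, and (9) gives $H\succeq J\otimes J/\mu$. Moreover $|E|/\mu\le C/n$, so Lemma 6 yields (b).

In the free case we let the background mass expand instead of confining it:
$$\mu:=\mu^0+\tfrac12|x|^2\Delta_z\Pi,\qquad J:=J^0-x\otimes\nabla_z\Pi,\qquad E:=0 .$$
Again (3) and (4) hold. On $\frac12\Gamma$ the corrections vanish and (9) applies. Outside $\frac12\Gamma$, the correction to $\mu$ has integral zero and size $O(n^{-2}/|\Gamma|)$. For large $n$ we thus have $\mu\ge\varepsilon/(2|\Gamma|)$ there, and
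$$|J|^2/\mu\le Cn^{-2}\psi_0(z/n)^2/|\Gamma|\le\Pi .$$
Lemma 6 yields (a).

*Step 3: the data term.* On the support of $\theta_m\,\varphi*\pi_{k,m}$ we have $\rho(x,z)\le\inf\rho(x,\cdot)+3\varepsilon$. In both cases the rest of $\mu_x$ is a nonnegative measure of mass $\varepsilon$. Hence $\int\rho\,d\mu\le m_0+(3+\|\rho\|_\infty)\varepsilon$, and renaming $\varepsilon$ finishes the proof. ∎

For sharpness, we show that on the torus a given force can sustain at most about $n$ times as much pressure.

**Lemma 7.** *In the periodic case, let $E=e\mu$ and $H\succeq0$ solve (5), with $\int|e|^2d\mu\le\beta^2$. Then*
$$|E|(U)\le\beta,\qquad \operatorname{tr}H(U)\le\sqrt s\,n\beta .$$
*If $\rho$ is smooth with bounded derivatives, then $\int\rho\,d\mu\ge m_\infty-C_\rho n\beta$.*

*Proof.* The first bound is the Cauchy–Schwarz inequality. Testing (5) with $|z|^2/2$ gives $\operatorname{tr}H(U)=-\int\langle z,dE\rangle$, which proves the second.

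Let $\bar\rho(z):=\int\rho(x,z)\,dx$, and let $\phi(\cdot,z)$ be the mean-zero solution of $\Delta_x\phi=\rho-\bar\rho$. Its derivatives are bounded independently of $n$. Testing (5) with $\phi$ gives
$$\int(\rho-\bar\rho)\,d\mu=\int\langle\nabla_z\phi,dE\rangle+\int\langle\nabla_z^2\phi,dH\rangle\ge-C_\rho n\beta .$$
Since $\bar\rho\ge m_\infty$, the claim follows. ∎

*Proof (of Corollary 5).* Part (b) follows from Theorem 4. Constant maps give the upper bounds in (a) and (c). In (a), maps of bounded energy lie within $C\alpha^{-1/2}$ of a constant in $L^2$, and $\rho$ is bounded and uniformly continuous. In (c), fields of bounded energy satisfy the hypothesis of Lemma 7 with $n\beta\to0$. We apply that lemma to mollifications of $\rho$, which converge uniformly. ∎

### 2.4 Rounding and the Worst-Case Loss

From now on we consider the curvature regularizer in the periodic case. By Corollary 5, an approximate thresholding theorem has to give up part of the regularization weight. We now determine how much.

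**Definition 8.** The *loss* $L(\mathcal R)$ is the infimum of all $L>0$ such that
$$\inf F_{\alpha/L}\le\inf\mathcal F_\alpha+1\tag{10}$$
for all $\alpha>0$ and all continuous $\rho:\Omega\times\mathbb R^s\to[0,\infty)$ that are 1-Lipschitz in $z$.

The additive error corresponds to an accuracy of one unit in the label, so $n$ plays the role of the number of labels per direction.

**Theorem 9.** *Consider the curvature regularizer in the periodic case. There are $c,C,n_0>0$, depending only on $d$ and $s$, such that the following holds for $n\ge n_0$.*

(a) *The Laplacian model satisfies $cn^3\le L(\mathcal R_\Delta)\le Cn^3$.*

(b) *If $s\ge2$, every local lifting satisfies $L(\mathcal R)\ge cn^3$.*

(c) *If $s=1$, every local lifting satisfies $L(\mathcal R)\ge cn^2$, and $L(\mathcal R_+)\le n^2$.*

Both upper bounds come from randomized projections that do not use the data term.

### 2.5 Proof of Theorem 9

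**Rounding the Laplacian Model.** Rescale $\Gamma$ to $[-1,1]^s$, which divides both regularizers by $n^2$. Take a solution as in (6) with $\int|e|^2d\mu\le\beta^2$ and $\beta>0$. For $\delta\in(0,1]$ we construct a random smooth map $u$ with
$$\int W_1(\operatorname{law}u(x),\mu_x)\,dx\le C\delta,\qquad \mathbb E\|\Delta u\|_2^2\le C\delta^{-3}\beta^2,\tag{11}$$
where $W_1$ is the Wasserstein distance. Choosing $\delta=1/(Cn)$ and scaling back then gives (10) with $L=C'n^3$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]^s$, with integer translates summing to one. For a word $w=(j_1,\dots,j_k)$ with letters in $\mathbb Z^s$, put
$$\chi_w(z):=\prod_{i=1}^k\chi(2^iz-j_i),\qquad m_w(x):=\int\chi_w\,d\mu_x .$$
The product rule gives $\sum_{|w|=k}(|\nabla\chi_w|+|\nabla^2\chi_w|)\le C4^k$ pointwise. By (5) and Lemma 7, the $\Delta m_w$ are measures with $\sum_{|w|=k}|\Delta m_w|(\Omega)\le C4^k\beta$.

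The identity $m=e^{t\Delta}m-\int_0^te^{\tau\Delta}\Delta m\,d\tau$ implies
$$\|\nabla m\|_1\le C\big(t^{-1/2}\|m\|_1+t^{1/2}|\Delta m|(\Omega)\big).$$
Since $\sum_{|w|=k}m_w=1$, the choice $t=4^{-k}/\beta$ yields
$$\sum_{|w|=k}\|\nabla m_w\|_1\le C2^k\sqrt\beta .\tag{12}$$

Attach independent standard exponential variables $\xi_w$ to all words. At each $x$, start from the empty word and repeatedly append to the current word $w$ the letter $j$ minimizing $\xi_{wj}/m_{wj}(x)$. The resulting word $w_k(x)$ of length $k$ has law $(m_w(x))_{|w|=k}$.

For two probability vectors $p,p'$, the same clocks select the letter $j$ for both with probability at least $\min(p_j,p_j')/\sum_i\max(p_i,p_i')$. So they select different letters with probability at most $\|p-p'\|_1$. Consequently, the probability that $x$ and $y$ both reach $w$ and then separate is at most
$$m_w(x)\sum_j\Big|\frac{m_{wj}(x)}{m_w(x)}-\frac{m_{wj}(y)}{m_w(y)}\Big|\le2\sum_j|m_{wj}(x)-m_{wj}(y)| .$$
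Summing over all words of length less than $k$ and using (12), we obtain
$$\int\mathbb P\big(w_k(x+h)\ne w_k(x)\big)\,dx\le C2^k\sqrt\beta\,|h| .\tag{13}$$

Let $c_k(x)$ be $2^{-k}$ times the last letter of $w_k(x)$, and let $c_0=0$. The decomposition $\mu_x=\sum_{|w|=k}\chi_w\mu_x$ shows that $W_1(\operatorname{law}c_k(x),\mu_x)\le C2^{-k}$. The increment $g_k:=c_k-c_{k-1}$ is determined by $w_k$ and bounded by $C2^{-k}$. Therefore (13) gives
$$\mathbb E\|g_k(\cdot+h)-g_k\|_1\le C\sqrt\beta\,|h|,\qquad \mathbb E\|g_k(\cdot+h)-g_k\|_2^2\le C2^{-k}\sqrt\beta\,|h| .$$

Choose $N$ with $2^{-N}\le\delta$, and mollify each increment at its own radius:
$$u:=\sum_{k=1}^Ng_k*\varphi_{r_k},\qquad r_k:=\delta\,2^{-k/6}\beta^{-1/2}.$$
The first estimate gives $\mathbb E\|u-c_N\|_1\le C\delta$. Since $\int\Delta\varphi_r=0$ and $\|\Delta\varphi_r\|_1\le Cr^{-2}$, the second gives
$$\big(\mathbb E\|\Delta(g_k*\varphi_{r_k})\|_2^2\big)^{1/2}\le Cr_k^{-2}\big(2^{-k}\sqrt\beta\,r_k\big)^{1/2}=C\,2^{-k/4}\delta^{-3/2}\beta .$$
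Summing over $k$ proves (11).

**Rounding the Tightened Model.** Let $s=1$, and take a solution as in (6) and (7) with $\int|e|^2d\mu\le\beta^2$ and $\beta>0$. Lemma 7 gives $\int|v|^2d\mu\le n\beta$. Following [15], let $u_q(x)$ be the $q$-quantile of $\mu_x$, with $q$ uniform in $(0,1)$.

We use two standard facts. On the real line, $W_2^2(\mu_x,\mu_y)=\mathbb E|u_q(x)-u_q(y)|^2$ [16, Prop. 2.17]. A narrowly continuous solution $\nu_t$ of the continuity equation with velocity $v_t$ satisfies $W_2(\nu_0,\nu_h)\le\int_0^h\|v_t\|_{L^2(\nu_t)}dt$ [1, Thm. 8.3.1].

Mollify $(\mu,v\mu)$ in $x$, which does not increase $\int|v_i|^2d\mu$. Apply the second fact along lines in the $i$-th coordinate direction, integrate, and remove the mollification. This gives
$$\mathbb E\|u_q(\cdot+h\mathbf e_i)-u_q\|_2^2\le h^2\int|v_i|^2d\mu,$$
and hence $\mathbb E\|\nabla u_q\|_2^2\le n\beta$. Let $u$ be the projection of $u_q$ onto the eigenfunctions of $-\Delta$ with eigenvalue at most $n\beta$. Then
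$$\mathbb E\|u-u_q\|_2^2\le1,\qquad \mathbb E\|\Delta u\|_2^2\le n^2\beta^2 .$$
Thus $L(\mathcal R_+)\le n^2$.

**The Quadratic Lower Bound.** The data term $\rho=8\sin^2(z_1/8-\pi x_1)$ is recurrent and 1-Lipschitz in $z$, with $m_0=0$ and $m_\infty=4$. By Theorem 4, every local lifting has $\inf\mathcal F_\alpha\le2$ for $\alpha=n^2/C$. By Corollary 5(a), there is $\alpha_0$ such that $\inf F_{\alpha'}>3$ for all $\alpha'\ge\alpha_0$. So (10) forces $L\ge n^2/(C\alpha_0)$.

**The Cubic Lower Bounds.** We use two fields depending only on $t=x_1$, both with lifted regularizer at most $Cn^2$.

For $s\ge2$ take the double cover, as in [8, 10, 11], which gives mass $\frac12$ to each of the points $\pm n(\cos\pi t,\sin\pi t,0,\dots,0)$. On each of two arcs covering $\mathbb T$ it is a mixture of two graphs. Hence $\mathcal R(\mu)\le2\pi^4n^2$ for every local lifting.

For $s=1$ and the Laplacian model, choose a smooth $\zeta:\mathbb T\to[0,1]$ that vanishes on one arc and equals one on another. With $a:=\zeta^4$, put
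$$\mu:=(1-a)\delta_0+\tfrac a2(\delta_{-n}+\delta_n),\qquad E:=\tfrac n2|a''|(\delta_{-n}-\delta_n),$$
$$H:=\tfrac12\big(a''(n-|z|)+n|a''|\big)\,dz .$$
These solve (5) and $H\ge0$. Since $|a''|\le C\zeta^2$, we get $\mathcal R_\Delta(\mu)\le n^2\int_{\{a>0\}}(a'')^2/a\le Cn^2$.

In either case let $S\subset\mathbb T\times\{|z|\le1\}$ be the support of the field for $n=1$, and let $D$ be the distance to $S$. There is $\gamma\in(0,\frac12)$ such that every continuous $w:\mathbb T\to\mathbb R^s$ has $D(t,w(t))\ge\gamma$ for some $t$. Indeed, a curve that stays close to $S$ must follow a single branch. In the first case the two branches are exchanged after one turn, and in the second no branch exists on both arcs.

We claim that for small $\delta$ and $w\in H^2(\mathbb T,\mathbb R^s)$,
$$\int D(t,w(t))\,dt\le\delta\quad\Longrightarrow\quad Q:=\int|w''|^2dt\ge c\,\delta^{-3}.\tag{14}$$
Let $M:=\max|w'|=|w'(t_0)|$. The function $D(t,w(t))$ is $(1+M)$-Lipschitz and reaches $\gamma$. So $\delta\ge\gamma^2/(1+M)$, and $M\ge c/\delta$.

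Let $\tau:=w'(t_0)/M$. The function $\langle w',\tau\rangle$ vanishes somewhere, so $M^2\le Q$. On the interval of length $M^2/(4Q)$ starting at $t_0$, we have $\langle w',\tau\rangle\ge M/2$. Within this interval, $|\langle w,\tau\rangle|\le2$ for a time of at most $8/M$, and $D\ge1$ at all other times. Therefore
$$M^2/(4Q)\le8/M+\delta\le C\delta,$$
which proves (14).

Now take $\rho:=nD(x_1,z/n)$ and $\alpha:=n^{-2}$, so that $\inf\mathcal F_\alpha\le C$. If (10) holds, some $u$ has $F_{\alpha/L}(u)\le C+2$. On at least half of the lines in the direction $x_1$, the curve $w=u/n$ then satisfies the hypothesis of (14) with $\delta=2(C+2)/n$. On the torus this gives
$$\int|\Delta u|^2\ge\int|\partial_{x_1}^2u|^2\ge cn^5 .$$
Hence $cn^3/L\le C+2$, which completes the proof of Theorem 9. ∎

## 3 Exact Rates for Phase Unwrapping

We finally compare the models on a concrete problem. Let $s=1$, let $f\in C^\infty(\mathbb T^d)$ be nonconstant, and let
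$$\rho(x,z):=\sin^2\pi(z-f(x)).\tag{15}$$
The data determine $f$ modulo the integers. Here $m_0=0<m_\infty$.

**Theorem 10.** *Consider (15) in the periodic case. There are $c,C,n_0>0$, depending only on $d$ and $f$, such that the following holds for $n\ge n_0$ and $1\le\alpha\le n^2$, with $t:=\alpha/n^2$.*

(a) *With the curvature regularizer, $c\le\inf F_\alpha\le1$.*

(b) *The Hessian model has $\inf\mathcal F_\alpha=0$.*

(c) *The Laplacian model has $ct\le\inf\mathcal F_\alpha\le Ct$.*

(d) *Every local lifting of the curvature regularizer has $\inf\mathcal F_\alpha\le Ct^{1/3}$, and the tightened model has $\inf\mathcal F_\alpha\ge ct^{1/3}$.*

On the torus $\int|\nabla^2u|^2=\int|\Delta u|^2$, so all these models relax the same problem. Part (a) follows from $\rho\le1$ and Poincaré's inequality, which gives $\int\rho(x,u)\,dx\ge m_\infty-C\|\Delta u\|_2$.

### 3.1 Hessian and Laplacian Model

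*Proof (of (b)).* Let $\lambda$ be the convolution of $(1-|z|)_+$ with an even mollifier of radius one. Then $\sum_k\lambda(y+k)=1$ and $\sum_k(y+k)\lambda(y+k)=0$ for all $y$. The field
$$\mu^1_x:=\sum_{k\in\mathbb Z}\lambda(f(x)+k)\,\delta_{f(x)+k}$$
has zero data cost. For smooth $\phi$ we have $\int\phi\,d\mu^1_x=T(f(x))$, where $T(y):=\sum_k(\lambda\phi)(y+k)$.

Both $T'(y)$ and $T''(y)-\sum_k(\lambda\phi'')(y+k)$ are bounded linear combinations of values of $\phi$ and $\phi'$ in $[-2,2]$. Both vanish for affine $\phi$. By Taylor's formula they equal $\int K_1(y,z)\phi''(z)\,dz$ and $\int K_2(y,z)\phi''(z)\,dz$, with bounded kernels supported in $|z|\le2$. By the chain rule, $\mu^1$ solves (4) with $E=0$ and
$$H_x=\nabla f\otimes\nabla f\,\big(\mu^1_x+K_2(f,z)\,dz\big)+\nabla^2f\;K_1(f,z)\,dz .\qquad∎$$

*Proof (of (c)).* Let $\beta^2=\int|e|^2d\mu$. By Lemma 7, either $\int\rho\,d\mu\ge m_\infty/2$ or $\beta\ge c/n$. This gives the lower bound.

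For the upper bound let $H^1$ be the trace of the measure $H$ above. It solves (5) with $\mu^1$ and $E=0$, and $H^1\ge-C_1\mathbf 1_{[-2,2]}\,dz\,dx$. Put $l:=\lfloor n/2\rfloor$ and $w_j:=(l-|j|)_+^2$. Fix an integer $b\ge\|f\|_\infty+3$, and set $D_k:=l+b+1-|k|$. With $\tau_j$ denoting translation by $j$ in $z$, define
$$\hat\mu:=\sum_jw_j\,\tau_j\mu^1+\sum_{|k|\le l+b}\delta_{f+k},\qquad \Pi:=5C_1\sum_{k=-l-b}^{l+b-1}D_k^2\,\mathbf 1_{(f+k,\,f+k+1)} .$$
For large $n$ both are supported in $\Gamma$. Equation (5) holds for $\hat\mu$ with
$$\hat H:=\sum_jw_j\,\tau_jH^1+\Pi\,dz+|\nabla f|^2\sum_{|k|\le l+b}\delta_{f+k},\qquad \hat E:=\partial_z\Pi+\Delta f\sum_{|k|\le l+b}\delta_{f+k}.$$

A point of $(f+k,f+k+1)$ lies in at most five of the intervals $[j-2,j+2]$. For these, $|j-k|\le b$ and so $w_j\le(l+b-|k|)_+^2$. Hence $\hat H\ge0$.

At the point $f+k$ with $|k|\le l+b$, the measure $\hat\mu_x$ has mass at least $1+(l-b-|k|)_+^2\ge cD_k^2$. The measure $\hat E_x$ consists of atoms of size at most $CD_k$ at these points. Each point therefore contributes at most $C$ to the energy, for a total of $Cn$.

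The mass of $\hat\mu_x$ is independent of $x$ and at least $cn^3$. Dividing all three measures by it gives a field with zero data cost and $\mathcal R_\Delta\le Cn^{-2}$. ∎

### 3.2 Optimal Local Model

*Proof (of (d), upper bound).* We refine the construction of Section 2.3 so that the confining force acts on almost all of the mass. Put $\varepsilon:=t^{1/3}/2$, so that $\frac12n^{-2/3}\le\varepsilon\le\frac12$. All densities below refer to $dz/|\Gamma|$.

Fix $\psi_0\in C_c^\infty(-1,1)$ with $\int\psi_0^2=2$. Set $\psi(z):=\sqrt{1-\varepsilon}\,\psi_0(z/n)$ and $\omega:=\psi^2$. Let $q\ge0$ be smooth and 1-periodic with mean one, supported where $\sin^2\pi y\le\varepsilon$. Let $a$ be the periodic mean-zero solution of $a''=q-1$, so that $|a|,|a'|\le1$. Below, $q$, $a$ and $a'$ are evaluated at $z-f(x)$.

With $A:=\omega a$, define
$$\mu:=\varepsilon+\omega+\partial_z^2A=\omega q+g,\qquad g:=\varepsilon+2\omega'a'+\omega''a,$$
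$$J:=-\nabla_x\partial_zA=(\omega q+h)\nabla f,\qquad h:=\omega'a'-\omega .$$
For large $n$ we have $\varepsilon/2\le g\le2\varepsilon$. So $\mu_x$ is a positive probability density, (3) holds, and $\int\rho\,d\mu\le3\varepsilon$.

Next we have $h^2\le C\omega$ and
$$\nabla_x^2A=\omega(q-1)\nabla f\otimes\nabla f-\omega a'\nabla^2f,\qquad \frac{(\omega q+h)^2}{\omega q+g}\le\omega q+\frac{h^2}{g}.$$
The terms containing $q$ cancel, and
$$\nabla_x^2A-J\otimes J/\mu\succeq-C_2\,\varepsilon^{-1}\omega\,\mathrm{Id}.$$
We choose the pressure
$$\Pi:=2C_2\,\varepsilon^{-1}\big(\psi^2+2\psi\psi'a'+2\psi'^2\big)\ge C_2\,\varepsilon^{-1}\omega .$$
Then $H:=\nabla_x^2A+\Pi\,\mathrm{Id}$ and $E:=\partial_z\Pi\,\mathrm{Id}$ satisfy the assumptions of Lemma 6. Since $\partial_z\Pi=2C_2\varepsilon^{-1}(\omega'q+O(n^{-2}))$, we obtain
$$|E|^2/\mu\le C\varepsilon^{-2}\big(\psi'^2q+n^{-4}\varepsilon^{-1}\big).$$
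The average of the right-hand side over $\Gamma$ is at most $C\varepsilon^{-2}n^{-2}$. Hence $\mathcal F_\alpha(\mu)\le3\varepsilon+Ct\varepsilon^{-2}\le C't^{1/3}$. ∎

*Proof (of (d), lower bound).* Take a solution as in (6) and (7). Put $\varepsilon:=\int\rho\,d\mu\le1$ and $\beta^2:=\int|e|^2d\mu$. By Lemma 7, $\int|v|^2d\mu\le n\beta$.

Let $G(y):=y-\sin(2\pi y)/(2\pi)$, so that $G'(y)=2\sin^2\pi y$ and $|G(y)-y|\le|\sin\pi y|$. Define
$$\bar u(x):=\int z\,d\mu_x,\qquad m(x):=\int G(z-f(x))\,d\mu_x .$$
Equation (5) gives $\Delta\bar u=\int e\,d\mu_x$, and (3) gives $\nabla m=\int2\rho\,(v-\nabla f)\,d\mu_x$. By the Cauchy–Schwarz inequality,
$$\|\Delta\bar u\|_2\le\beta,\qquad \|\nabla m\|_1\le2\sqrt{\varepsilon n\beta}+C\varepsilon,\qquad \|f-\bar u+m\|_1\le\sqrt\varepsilon .$$
Poincaré's inequality now yields
$$0<\Big\|f-\int f\,dx\Big\|_1\le C\big(\beta+\sqrt\varepsilon+\sqrt{\varepsilon n\beta}\big).$$
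So one of the numbers $\beta$, $\varepsilon$ and $\varepsilon n\beta$ is at least some $c>0$. In the first two cases $\varepsilon+\alpha\beta^2$ is bounded below by a positive constant, which suffices since $t\le1$. In the third,
$$\varepsilon+\alpha\beta^2\ge(\varepsilon^2\alpha\beta^2)^{1/3}\ge c^{2/3}t^{1/3}.\qquad∎$$

## 4 Conclusion

We have shown that local liftings to pointwise probability measures lose a purely second-order regularizer on recurrent data terms as the search window grows. For periodic curvature regularization we have also determined how far the Laplacian model of [17] can be improved within this class. Its worst-case loss $n^3$ already has the optimal order for vectorial ranges. For scalar ranges, the convex constraint (7) lowers the loss to $n^2$ and raises the value for phase unwrapping from order $n^{-2}$ to $n^{-2/3}$. No local lifting improves either exponent.

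Our results concern the continuous models. They do not cover regularizers with a first-order part, where the pressure has a cost of its own, or liftings that include the gradient among the labels, as in [2, 5]. It remains open whether such a lifting can have a loss independent of the search window for scalar problems in dimension $d\ge2$.
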